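# The Limits of UCB based Exploration in Replicable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An *index policy* scores each arm from that arm's own rewards and plays the highest score. UCB and Thompson sampling have this form, and in ordinary stochastic bandits the restriction costs nothing. We ask whether it is still free when the algorithm must be $\rho$-replicable, and show that it is not. For $K$ arms and horizon $T\ge K^4/\rho^2$, every $\rho$-replicable index policy has regret $\widetilde\Omega\big(\frac{K^2}{\rho^2}\sum_{a:\Delta_a>0}\frac1{\Delta_a}\big)$ on some instance, even if its scores may use the shared seed and the entire action history. No change of estimator, bonus or batch schedule can therefore remove the factor $K^2$ from the guarantee of $\mathtt{RepUCB}$ (Deb et al., 2026). On the same instances, a known algorithm that estimates the arms jointly is better by a factor $\widetilde\Omega(K)$.

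We then give an optimistic index policy, $\mathtt{RampUCB}$, and determine the optimal regret of replicable index policies up to logarithmic factors, for every horizon and every profile of lower bounds on the gaps. In the worst case it is $\widetilde\Theta\big(\min\{T,\ K^{1/3}(T/\rho)^{2/3},\ K\sqrt T/\rho\}\big)$. Finally, we extend the lower bound to all policies computed from pairwise comparisons by circuits of constant depth and polynomial size, a class that includes successive elimination.

## 1 Introduction

A randomized algorithm is replicable if it usually returns the same output when it is rerun on fresh data with the same seed. Impagliazzo et al. (2022) introduced this requirement and determined its cost for a single mean. For many means, the cost depends on how the estimates are combined. Hopkins et al. (2024) showed that rounding a vector as a whole can save a factor of the dimension over rounding its coordinates one at a time.

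In multi-armed bandits (MABs), the output to be replicated is the sequence of pulls. Write $H=\sum_{a:\Delta_a>0}1/\Delta_a$. Esfandiari et al. (2023) obtained regret $\widetilde O(K^2H/\rho^2)$ by elimination, and Komiyama et al. (2024) separated this cost from the leading $\log T$ term. Deb et al. (2026) and Bollini et al. (2026) showed that optimism can also be made replicable, and both arrived at the same factor $K^2$. Deb and Banerjee (2026) then reduced the factor to $K$ by eliminating arms with a joint estimate of all the means. They also proved that a factor $K/\log K$ is necessary.

This paper asks whether **replicability imposes a price on the form of a UCB algorithm, in which arms are scored separately and then compared.** Classical theory suggests that it should not. Index policies are optimal in the discounted Bayesian sense (Gittins, 1979), asymptotically (Garivier and Cappé, 2011), and in the minimax sense (Audibert and Bubeck, 2009). Moreover, the $K^2$ in the analysis of $\mathtt{RepUCB}$ comes from a union bound, which one might hope to avoid by correlating the scores through the seed or the history. We show that there is a polynomial price, and we compute it.

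Our **main contributions** are as follows.

1. **Lower Bound:** Every $\rho$-replicable index policy has regret $\Omega\big(K^2H/(\rho^2\log^2K)\big)$ on some member of an explicit family, provided $T\ge K^4/\rho^2$ (Theorem 1 and Corollary 3.2). On this family, index policies need regret $\widetilde\Omega(K^3/\rho^2)$, whereas joint elimination attains $\widetilde O(K^2/\rho^2)$.

2. **Optimal Index Policy:** $\mathtt{RampUCB}$ (Algorithm 1) increases its bonus linearly with the number of decisions made in the current phase. It matches the lower bound for all gap profiles simultaneously, up to logarithmic factors (Theorems 2 and 3). Its worst-case regret is $\widetilde O(K\sqrt T/\rho)$, compared with $\widetilde O(K^{3/2}\sqrt T/\rho)$ for earlier optimistic algorithms.

3. **Comparison Policies:** The lower bound uses only a bound on the average sensitivity of a Boolean function attached to the policy. It therefore extends to constant-depth circuits of pairwise comparisons (Theorem 4). This explains why optimism and armwise elimination both stopped at $K^2$.

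**Closest Work.** Our lower bound differentiates the probability of the most likely action sequence with respect to the means, and then integrates over instances. This strategy descends from Impagliazzo et al. (2022) and Hopkins et al. (2024), and Deb and Banerjee (2026, Theorem 4) use it for bandits. They bound a sum of $K$ derivatives by Cauchy–Schwarz, at the cost of a factor $\sqrt K$. Our main new step replaces that factor by $\sqrt{\log K}$ for index policies.

Karbasi et al. (2023) prove a lower bound for a restricted class of "locally random" estimators of many coins. Banihashem et al. (2026) prove a quadratic cost for composing replicable algorithms when the problems are posed adaptively. Here, by contrast, all arms are available throughout, and the loss comes from the policy alone.

Without replicability, optimism is suboptimal when the arms share linear structure (Lattimore and Szepesvári, 2017), and indices are suboptimal when they are denied all global information, including a clock (Gore and Kalyanakrishnan, 2026). Our arms are unstructured, and our indices may see the whole action history.

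## 2 Preliminaries

Throughout, $K,T\ge2$ and $0<\rho\le1/10$. The letters $c$ and $C$ denote positive universal constants. Tildes hide factors polylogarithmic in $K$, $T$ and $1/\rho$.

**Multi-Armed Bandits.** An instance $\nu$ gives each arm $a\in[K]$ a distribution on $[0,1]$ with mean $\mu_a$. The rewards form a $K\times T$ table $X$ of independent entries, and the $i$-th pull of arm $a$ reveals $X_{a,i}$. A policy has a seed $\xi$ independent of $X$, and we write $\mathcal A(\xi,X)\in[K]^T$ for its action sequence. For $\gamma\in[K]^T$, let $N_a(\gamma)$ count the occurrences of $a$ in $\gamma$. With $\mu^\star=\max_a\mu_a$ and $\Delta_a=\mu^\star-\mu_a$, the regret is

$$\mathrm{Reg}(T;\nu)=\mathbb E\sum_{a=1}^K\Delta_a\,N_a\big(\mathcal A(\xi,X)\big).$$

We sort the gaps as $0=\Delta_{(0)}\le\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$, and we identify a Bernoulli instance with its mean vector.

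**Replicability.** We use the definition of Esfandiari et al. (2023).

> **Definition 2.1 (Replicable Policy).** A policy is $\rho$-replicable if $\mathbb P\big(\mathcal A(\xi,X)=\mathcal A(\xi,X')\big)\ge1-\rho$ on every instance, where $X$ and $X'$ are independent tables from that instance.

**Index Policies.** We adopt a permissive definition, which strengthens the lower bound.

> **Definition 2.2 (Index Policy).** In round $t$, an index policy plays an arm maximizing a score $U_{t,a}\in[-\infty,\infty]$, breaking ties by the smallest label. Each $U_{t,a}$ is an arbitrary measurable function of the seed, the actions $a_1,\dots,a_{t-1}$, and the rewards observed so far from arm $a$.

The scores need not be monotone, valid confidence bounds, or themselves replicable. The class contains UCB, KL-UCB, MOSS, Thompson sampling with independent priors, and $\mathtt{RepUCB}$.

It also contains $\mathtt{RepLinUCB}$ of Deb et al. (2026), under any tuning, when the actions are the standard basis vectors. In that case whitening and rounding act coordinatewise, and the determinant trigger depends only on past actions.

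**Gap Profiles.** A profile is a vector $g$ with $0\le g_1\le\dots\le g_{K-1}\le1$. Let $\mathcal I(g)$ be the set of instances with $\Delta_{(j)}\ge g_j$ for all $j$. For $k\in[K-1]$ and $s>0$, define

$$s_k(g)=\max_{j\le k}\frac{g_j}{j},\qquad Q(k,s)=\frac{k\min\{1,ks\}}{\rho^2s^2},\qquad V(k,s)=\min\{T,\ Ts,\ Q(k,s)\},$$

$$\Phi(g)=\max_{k\in[K-1]}\ \sup_{s>0,\ s\ge s_k(g)}V(k,s).$$

To interpret these quantities, consider $k$ arms with gaps $s,2s,\dots,ks$. Settling for a nearly optimal arm costs about $Ts$. Pulling *every* arm $1/(\rho s)^2$ times, which is the sample size needed to resolve the *smallest* gap replicably, costs about $Q(k,s)$. We will show that an index policy can guarantee nothing essentially better than the cheaper of these two options.

## 3 Lower Bound for Replicable Index Policies

An index policy is not a collection of independent estimators. Its scores are correlated through the seed, and one arm's rewards influence the other scores through the action history. We remove both effects by fixing the seed and the entire action sequence. We then measure how the event that this sequence occurs responds to replacing the rewards of one arm.

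Given two tables $X^0,X^1$ and $\omega\in\{0,1\}^K$, let $X^\omega$ be the table whose row $a$ comes from $X^{\omega_a}$. The average sensitivity of $f:\{0,1\}^K\to\{0,1\}$ is

$$\mathrm{AS}(f)=\sum_{a=1}^K\mathbb P_\omega\big(f(\omega)\ne f(\omega\oplus e_a)\big),$$

where $\omega$ is uniform and $\omega\oplus e_a$ is $\omega$ with bit $a$ flipped.

> **Definition 3.1 (Sensitivity).** A policy has sensitivity at most $\Lambda$, where $\Lambda\ge1$, if the function $\omega\mapsto\mathbf 1\{\mathcal A(\xi,X^\omega)=\gamma\}$ has average sensitivity at most $\Lambda$ for all $\xi$, $\gamma$, $X^0$ and $X^1$.

**Proposition 3.1.** *Every index policy has sensitivity at most $4$.*

For $k\in[K-1]$ and $0<s\le1/4$, let $\mathcal B(k,s)$ be the set of Bernoulli instances with means in $[1/4,3/4]$ such that

$$\Delta_{(j)}\ge\min\{js,1/4\}\ \text{ for }j\le k,\qquad\Delta_{(j)}\ge1/4\ \text{ for }j>k.$$

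The following theorem is our main lower bound. The proofs for this section are in Appendix A.

> **Theorem 1: Regret of Replicable Policies with Low Sensitivity.** Let $k\in[K-1]$ and $0<s\le1/4$. Every $\rho$-replicable policy with sensitivity at most $\Lambda$ satisfies
> $$\max_{\mu\in\mathcal B(k,s)}\mathrm{Reg}(T;\mu)\ \ge\ c\,\min\Big\{Ts,\ \frac{Q(k,s)}{\Lambda^2\log(2K)}\Big\}.$$

We now specialize to the family $\mathcal B_K=\mathcal B\big(K-1,\frac1{4(K-1)}\big)$, whose sorted gaps grow at least linearly.

**Corollary 3.2.** *Let $T\ge K^4/\rho^2$. For every $\rho$-replicable policy with sensitivity at most $\Lambda$, some $\mu\in\mathcal B_K$ satisfies both*

$$\mathrm{Reg}(T;\mu)\ge\frac{c\,K^3}{\Lambda^2\rho^2\log(2K)}\qquad\text{and}\qquad\mathrm{Reg}(T;\mu)\ge\frac{c\,K^2H(\mu)}{\Lambda^2\rho^2\log^2(2K)}.$$

*For index policies this holds with $\Lambda=4$.*

**Remark 3.1 (Separation).** Deb and Banerjee (2026, Theorem 7) give a $\rho$-replicable algorithm whose regret, on every instance with a unique optimal arm, is at most

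$$\frac{C\log^2T\,\log^3(KT/\rho)}{\rho^2}\sum_{j=1}^{K-1}\frac{j+1}{\Delta_{(j)}}+2.$$

On $\mathcal B_K$ the sum is at most $8K^2$. At $T=\lceil K^4/\rho^2\rceil$, every replicable index policy is therefore worse on this family by a factor $K/\mathrm{polylog}(K/\rho)$.

**Remark 3.2 (Horizon).** The bounds in Corollary 3.2 do not grow with $T$. They are thus consistent with the asymptotic results of Komiyama et al. (2024), in which the factor $K^2/\rho^2$ multiplies a term of lower order than $\log T$.

## 4 Replicable UCB with a Ramped Bonus

$\mathtt{RepUCB}$ divides its replicability budget equally among all possible batches, so every bonus is inflated by about $K/\rho$. Our algorithm instead inflates the bonus by about $i/\rho$ at the $i$-th decision of a phase. That decision then uses a share of the budget proportional to $1/i$, and these shares have a logarithmic sum. A large inflation is reached only when many arms are in contention.

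An arm that wins a decision has its sample size doubled and loses part of its bonus. The phase ends when some arm wins a second time, which cannot happen before an optimal arm has won. If a phase becomes too expensive, the algorithm settles on that phase's first winner.

No rounding is used. Stability comes from shared exponential perturbations, as in Follow the Perturbed Leader (Kalai and Vempala, 2005). Randomized confidence bonuses also appear in Vaswani et al. (2020).

The parameters are

$$L=\log\frac{12K^2T^2}{\rho},\qquad\eta_p=\sqrt{\frac{L}{2^{p+1}}},\qquad r_p=\frac{8L^2\eta_p}{\rho},\qquad\sigma_p=8Lr_p.$$

Let $\widehat\mu_{a,p}$ be the mean of the first $2^p$ rewards of arm $a$.

---

**Algorithm 1: Replicable UCB with a Ramped Bonus ($\mathtt{RampUCB}$)**

**Require:** $K$, $T$, $\rho$, and a seed of independent $\mathrm{Exp}(1)$ variables $E_{p,i,a}$. The algorithm stops after $T$ pulls.

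1. Pull each arm once. Set $A\leftarrow[K]$ and $p\leftarrow0$.
2. Set $P\leftarrow\emptyset$ and $i\leftarrow1$. ▷ *Start phase $p$*
3. Let $b_i$ be the arm of $A$ that maximizes the following score, breaking ties by the smallest label:
$$U_a=\widehat\mu_{a,p}+\eta_p+i\,r_p\big(E_{p,i,a}+2L\cdot\mathbf 1\{a\notin P\}\big).$$
4. If $b_i\in P$, pull it once, set $A\leftarrow P$ and $p\leftarrow p+1$, and go to Line 2. ▷ *A repeat ends the phase*
5. Pull $b_i$ until it has $2^{p+1}$ pulls in total, and add it to $P$. ▷ *Doubling batch*
6. If $i\ge2$ and $Q(i-1,\sigma_p)\ge T\sigma_p$, pull $b_1$ in all remaining rounds. ▷ *Commit*
7. Set $i\leftarrow i+1$ and go to Line 3.

---

The next two theorems are proved in Appendix B. We write $\Delta=(\Delta_{(1)},\dots,\Delta_{(K-1)})$.

> **Theorem 2: Replicability and Regret of $\mathtt{RampUCB}$.** Algorithm 1 is a $\rho$-replicable index policy, and on every instance $\nu$,
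> $$\mathrm{Reg}(T;\nu)\le C\,L^8\,\Phi(\Delta).$$

> **Theorem 3: Optimal Regret of Replicable Index Policies.** For every profile $g$ with $g_{K-1}\le1/4$,
> $$\frac{c\,\Phi(g)}{\log(2K)}\ \le\ \inf_{\mathcal A}\ \sup_{\nu\in\mathcal I(g)}\mathrm{Reg}(T;\nu)\ \le\ C\,L^8\,\Phi(g),$$
> where the infimum is over $\rho$-replicable index policies. $\mathtt{RampUCB}$ attains the upper bound without knowing $g$. In particular, the minimax regret of these policies over all instances is
> $$\widetilde\Theta\Big(\min\Big\{T,\ K^{1/3}\Big(\frac T\rho\Big)^{2/3},\ \frac{K\sqrt T}{\rho}\Big\}\Big).$$

**Remark 4.1 (Regret Improvement).** We have $Q(k,s)\le k^2/(\rho^2s)$ and $s_k(\Delta)\ge\max\{\Delta_{(1)},\Delta_{(k)}/k\}$. When the optimal arm is unique, Theorem 2 therefore gives

$$\mathrm{Reg}(T;\nu)=\widetilde O\Big(\frac1{\rho^2}\min\Big\{\frac{K^2}{\Delta_{(1)}},\ \max_k\frac{k^3}{\Delta_{(k)}}\Big\}\Big).$$

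The first expression replaces the sum $H$ in the guarantee of $\mathtt{RepUCB}$ by its largest term. In the worst case, Theorem 3 saves a factor $\sqrt K$ over the bounds of Komiyama et al. (2024) and Bollini et al. (2026). Each decision takes $O(K)$ arithmetic operations. We have not optimized the logarithms.

**Remark 4.2 (Sense of Optimality).** Theorem 3 concerns the worst case over $\mathcal I(g)$, which is the sense in which $H$ describes the non-replicable problem. A policy can still do better on particular instances. For example, explore-then-commit does better when all positive gaps are equal (Komiyama et al., 2024).

## 5 Replicable Comparison Policies

Theorem 1 applies beyond index policies. We consider two larger classes.

**Indices that read several arms.** A *$w$-local* policy is defined as in Definition 2.2, except that each score may use the rewards of up to $w$ arms. These arms may be chosen afresh for each score and each round, as a function of the seed and the action history.

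**Circuits of comparisons.** A *comparison* is an arbitrary Boolean function of the observed rewards of at most two arms. A *comparison policy of depth $h$ and size $M$* has the following property. For each seed, action history and arm $a$, the event that $a$ is played next is computed from comparisons by an unbounded fan-in AND/OR circuit with depth at most $h$ and at most $M$ gates and inputs.

Successive elimination with randomized thresholds, with the active arms swept in a fixed order, has constant depth and size polynomial in $K$. Indeed, earlier active sets can be read from the history, and arm $a$ survives when $\bigwedge_b[\widehat\mu_b-\widehat\mu_a<\tau_a]$ holds. Being the next survivor in a sweep is a conjunction of such tests and their negations. The commitment test $\bigvee_a\bigwedge_{b\ne a}[\widehat\mu_a-\widehat\mu_b\ge\tau]$ of Komiyama et al. (2024) also has constant depth.

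> **Theorem 4: Lower Bounds for Local and Comparison Policies.** Theorem 1 and Corollary 3.2 hold with
>
> - $\Lambda=4w$ for $w$-local policies, and
> - $\Lambda=(C\log(2MT))^{h+2}$ for comparison policies of depth $h$ and size $M$.

The proof is in Appendix C.

**Remark 5.1 (What Beating $K^2$ Requires).** Comparison policies of constant depth and polynomial size obey the lower bound of Theorem 3 up to logarithmic factors. More quantitatively, take $\rho=1/10$ and $T=100K^4$. To match the regret $K^2\,\mathrm{polylog}\,K$ of joint elimination on $\mathcal B_K$, a local policy needs $w\ge\sqrt K/\mathrm{polylog}\,K$. A comparison policy of polynomial size needs depth $\Omega(\log K/\log\log K)$.

## 6 Conclusion

Scoring the arms separately is free in classical bandits, but under replicability it can cost a factor of nearly $K$. The $K^2$ in the guarantee of $\mathtt{RepUCB}$ is forced by the form of the algorithm. Among policies of that form, the optimal regret is described by $\Phi$ and is attained, up to logarithmic factors, by a single optimistic algorithm.

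Two questions remain. First, Theorem 4 shows that an index must read nearly $\sqrt K$ arms to match joint elimination, and we do not know whether that many suffice. Second, our results cover $\mathtt{RepLinUCB}$ only when the actions are the standard basis. For general features every score mixes all the rewards, so a lower bound would need a different notion of sensitivity.

## Appendix A: Index Policy Lower Bound Proof

Fix a seed $\xi$ and a sequence $\gamma\in[K]^T$. Let $\chi_t(X)$ indicate that the policy selects $\gamma_t$ when it is given the history $\gamma_1,\dots,\gamma_{t-1}$ and the entries of $X$ that this history reveals. Induction on $t$ gives

$$\mathbf 1\{\mathcal A(\xi,X)=\gamma\}=\bigwedge_{t=1}^T\chi_t(X).\tag{1}$$

In particular, this indicator depends on row $a$ only through its first $N_a(\gamma)$ entries.

### A.1 Proof of Proposition 3.1

We use the standard edge count for conjunctions of bounded width.

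**Lemma A.1.** *If $f:\{0,1\}^K\to\{0,1\}$ is a conjunction of constraints that each involve at most $m$ coordinates, then $\mathrm{AS}(f)\le2m$.*

*Proof.* Every cube edge on which $f$ changes has exactly one endpoint with $f=0$. At such a point, fix a violated constraint. Only flipping one of its coordinates can make $f$ equal to $1$. Hence at most $m2^K$ edges change $f$. The average sensitivity is $2^{1-K}$ times the number of these edges. ∎

For an index policy, $\chi_t$ says that $\gamma_t$ beats each other arm $b$, with ties resolved by label. Since $\xi$ and $\gamma$ are fixed, each such constraint involves only rows $\gamma_t$ and $b$. On $X^\omega$ it therefore involves two bits of $\omega$. The proposition follows from (1) and Lemma A.1 with $m=2$. ∎

### A.2 Proof of Theorem 1

For a Bernoulli instance $\mu$, define

$$F_{\xi,\gamma}(\mu)=\mathbb P_{X\sim\mu}\big(\mathcal A(\xi,X)=\gamma\big).$$

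This is a polynomial in $\mu$, and we write $\partial_a$ for $\partial/\partial\mu_a$. The next lemma passes from a product space to the cube by drawing two independent samples, a device also used by Blais et al. (2010).

**Lemma A.2 (Gradient bound).** *Suppose the policy has sensitivity at most $\Lambda$. For all $\xi$, $\gamma$, $\mu\in[1/4,3/4]^K$ and real $n>0$,*

$$\sum_{a:\,N_a(\gamma)\le n}|\partial_aF_{\xi,\gamma}(\mu)|\le3\Lambda\sqrt{n\log(2K)}.$$

*Proof.* Let $f(X)$ be the indicator in (1), and let $S_a(X)=\sum_{i\le N_a(\gamma)}X_{a,i}$. Differentiating the likelihood of the entries on which $f$ depends gives

$$\partial_aF_{\xi,\gamma}(\mu)=\frac{\mathrm{Cov}(f,S_a)}{\mu_a(1-\mu_a)}.$$

Draw tables $X^0,X^1$ from $\mu$ and a uniform $\omega$, all independently. The pair $(X^\omega,X^{\omega\oplus e_a})$ is distributed as a table together with a copy in which row $a$ has been resampled. Therefore

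$$2\,\mathrm{Cov}(f,S_a)=\mathbb E\Big[\big(f(X^\omega)-f(X^{\omega\oplus e_a})\big)\big(S_a(X^\omega)-S_a(X^{\omega\oplus e_a})\big)\Big].$$

The second factor has absolute value $|Z_a|$, where $Z_a=S_a(X^0)-S_a(X^1)$ does not depend on $\omega$. Let $Z$ be the maximum of $|Z_a|$ over the arms with $N_a(\gamma)\le n$, with $Z=0$ if there are none. We use $\mu_a(1-\mu_a)\ge3/16$ and apply Definition 3.1 conditionally on $X^0,X^1$:

$$\sum_{a:\,N_a(\gamma)\le n}|\partial_aF_{\xi,\gamma}(\mu)|\le\frac83\,\mathbb E\Big[Z\sum_{a=1}^K\mathbb E_\omega\big|f(X^\omega)-f(X^{\omega\oplus e_a})\big|\Big]\le\frac83\,\Lambda\,\mathbb EZ.$$

By Hoeffding's lemma, each $Z_a$ in the maximum is centered and sub-Gaussian with variance proxy $n/2$. The maximal inequality for sub-Gaussian variables gives $\mathbb EZ\le\sqrt{n\log(2K)}$. ∎

*Proof of Theorem 1.* Let $R=\max_{\mu\in\mathcal B(k,s)}\mathrm{Reg}(T;\mu)$. The maximum exists by compactness and continuity. It is positive because the family contains instances with different unique optimal arms.

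If $R>Ts/2000$, we are done. Otherwise, set

$$D=\min\{1,ks\},\qquad n=\frac{1000R}{kD}.$$

Since $kD\ge s$, we have $n\le T/2$. We bound $n$ from below in five steps.

**Step 1: A product prior.** Let $W=200ks$. Draw $Y_1,\dots,Y_k$ uniformly from $[-s,W-s]$, independently of each other and of $\xi$. Set

$$\mu_a=\tfrac12-\min\{Y_a,\tfrac14\}\ \ (a\le k),\qquad\mu_{k+1}=\tfrac12,\qquad\mu_a=\tfrac14\ \ (a>k+1).$$

For $a\le k$, the mean $\mu_a$ lies in the interval

$$J=\big[\tfrac12-\min\{W-s,\tfrac14\},\ \tfrac12+s\big]\subseteq[\tfrac14,\tfrac34].$$

Its law has density $1/W$ on $J$, together with a possible atom at the left endpoint. Let $\mu^{a}$ be $\mu$ with coordinate $a$ replaced by $\frac12+s$.

Let $\mathcal G$ be the event that the increasing order statistics satisfy $Y_{(j)}\ge js$ for every $j\le k$. Since $\mathbb P(Y_a<js)=(j+1)s/W\le j/(100k)$,

$$\mathbb P(\mathcal G^c)\le\sum_{j=1}^k\binom kj\Big(\frac j{100k}\Big)^j\le\sum_{j\ge1}\Big(\frac e{100}\Big)^j<0.03.$$

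On $\mathcal G$, arm $k+1$ is optimal and $\mu\in\mathcal B(k,s)$.

On $\mathcal G$ we also have $\mu^a\in\mathcal B(k,s)$ for every $a\le k$. Indeed, arm $a$ becomes optimal, arm $k+1$ gets gap $s$, and all other gaps increase by $s$. For $2\le j\le k$, the $j$-th smallest positive gap among the first $k+1$ arms is thus at least $s+\min\{(j-1)s,1/4\}\ge\min\{js,1/4\}$.

**Step 2: Replicability yields a dominant sequence.** Call $\gamma$ *dominant* at $(\xi,\mu)$ if $F_{\xi,\gamma}(\mu)\ge3/4$. Let $\mathcal U$ be the event that no sequence is dominant. Given $(\xi,\mu)$, two runs disagree with probability

$$1-\sum_\gamma F_{\xi,\gamma}(\mu)^2\ge1-\max_\gamma F_{\xi,\gamma}(\mu),$$

which exceeds $1/4$ on $\mathcal U$. Replicability holds for every $\mu$, so

$$\mathbb P(\mathcal U)\le4\rho\le0.4.\tag{2}$$

**Step 3: The dominant sequence pulls many arms at most $n$ times.** Let $R(\xi,\mu)$ be the expected regret on $\mu$ given the seed $\xi$. On $\mathcal G$, at least $k/2$ arms of $[k]$ have gap at least $\min\{ks/2,1/4\}\ge D/4$.

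Suppose that $\mathcal G$ holds, that $\gamma$ is dominant, and that fewer than $k/4$ arms of $[k]$ have $N_a(\gamma)\le n$. Then

$$R(\xi,\mu)\ge\frac34\cdot\frac k4\cdot\frac D4\cdot n>46R.$$

On $\mathcal G$ we have $\mathbb E_\xi R(\xi,\mu)\le R$. By Markov's inequality, this situation has probability less than $0.03$.

For $a\le k$, let $\mathcal L_a$ be the event that $\mathcal G$ holds and a dominant $\gamma$ exists with $N_a(\gamma)\le n$. We have shown that

$$\sum_{a=1}^k\mathbb P(\mathcal L_a)\ge\frac k4\,(1-0.03-0.4-0.03)=0.135\,k.$$

**Step 4: Raising such an arm makes the sequence unlikely.** Let $\mathcal C_a\subseteq\mathcal L_a$ be the event that the dominant sequence also satisfies $F_{\xi,\gamma}(\mu^a)\le1/2$.

On $\mathcal L_a\setminus\mathcal C_a$, the sequence $\gamma$ has probability more than $1/2$ under $\mu^a$. It spends at least $T-n\ge T/2$ rounds on arms other than $a$, and each of these has gap at least $s$ under $\mu^a$. Hence $R(\xi,\mu^a)\ge Ts/4$.

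Since $\mu^a\in\mathcal B(k,s)$ on $\mathcal G$, Markov's inequality gives $\mathbb P(\mathcal L_a\setminus\mathcal C_a)\le4R/(Ts)\le0.002$. Therefore

$$\sum_{a=1}^k\mathbb P(\mathcal C_a)\ge\frac k8.\tag{3}$$

**Step 5: Low sensitivity limits these transitions.** Define

$$G_a(\xi,\mu)=\sum_{\gamma:\,N_a(\gamma)\le n}|\partial_aF_{\xi,\gamma}(\mu)|\;\mathbf 1\{\tfrac12<F_{\xi,\gamma}(\mu)<\tfrac34\}.$$

Write $(\mu_{-a},y)$ for $\mu$ with coordinate $a$ set to $y$. On $\mathcal C_a$, the polynomial $y\mapsto F_{\xi,\gamma}(\mu_{-a},y)$ takes both a value at least $3/4$ and a value at most $1/2$ on $J$. It must cross the range between them, so

$$\mathbf 1\{\mathcal C_a\}\le4\int_JG_a\big(\xi,(\mu_{-a},y)\big)\,dy.$$

The mean $\mu_a$ is independent of $(\xi,\mu_{-a})$, and its law dominates $dy/W$ on $J$. Taking expectations gives $\mathbb P(\mathcal C_a)\le4W\,\mathbb EG_a(\xi,\mu)$.

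At any $(\xi,\mu)$, at most one sequence has probability in $(1/2,3/4)$. If one does, then $\mathcal U$ holds. Lemma A.2 therefore gives

$$\sum_{a=1}^kG_a(\xi,\mu)\le3\Lambda\sqrt{n\log(2K)}\;\mathbf 1\{\mathcal U\}.$$

Combining this with (2) and (3),

$$\frac k8\le4\cdot200ks\cdot3\Lambda\sqrt{n\log(2K)}\cdot4\rho.$$

Thus $n\ge c/(\Lambda^2\rho^2s^2\log(2K))$. Substituting into $R=kDn/1000$ proves the theorem. ∎

### A.3 Proof of Corollary 3.2

Take $k=K-1$ and $s=1/(4k)$. Then $Q(k,s)=4k^3/\rho^2$ and $Ts\ge k^3/(4\rho^2)$, so Theorem 1 gives the first bound. Every $\mu\in\mathcal B_K$ satisfies

$$H(\mu)\le4k\sum_{j=1}^k\frac1j\le8K\log(2K),$$

which gives the second. ∎

## Appendix B: Ramped UCB Proof

### B.1 Proof of Theorem 2

At the start of phase $p$, each active arm has $2^p$ pulls, or possibly $2^p+1$ when $p\ge1$. Hence Line 5 makes between $1$ and $2^p$ pulls, and the winner of every decision is pulled immediately.

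The action history therefore determines $p$, $i$, $A$, $P$ and all earlier winners. In a decision round, give the inactive arms score $-\infty$. In any other round, give the scheduled arm score $1$ and the rest score $0$. This shows that $\mathtt{RampUCB}$ is an index policy.

Decisions occur only in phases with $2^p<T$. There are at most $\lceil\log_2T\rceil\le\min\{L,T\}$ such phases, and each has at most $K+1$ decisions. For these $p$, all $i\le K+1$ and all $a\in[K]$, define

$$\mathcal E_1=\{\text{all }|\widehat\mu_{a,p}-\mu_a|\le\eta_p\},\qquad\mathcal E_2=\{\text{all }E_{p,i,a}\le L\}.$$

Here $\widehat\mu_{a,p}$ is computed from the table, whether or not its entries are observed. Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal E_1^c)+\mathbb P(\mathcal E_2^c)\le T\big(2K+K(K+1)\big)e^{-L}\le\frac\rho{4T}.\tag{4}$$

**Lemma B.1 (Replicability of $\mathtt{RampUCB}$).** *Algorithm 1 is $\rho$-replicable.*

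*Proof.* We compare both executions with an *ideal run*, which uses the same seed but replaces each $\widehat\mu_{a,p}$ by $\mu_a$.

**Step 1: The margin of one decision.** Let $U_a=c_a+\lambda E_a$, where the $c_a$ are fixed, $\lambda>0$, and the $E_a$ are independent $\mathrm{Exp}(1)$ variables. For all real $x$ and all $y\ge0$, we have $\mathbb P(E_a>x+y)\ge e^{-y}\,\mathbb P(E_a>x)$. Conditioning on the other scores gives

$$\sum_a\mathbb P\Big(U_a>\max_{b\ne a}U_b+\varepsilon\Big)\ge e^{-\varepsilon/\lambda}\sum_a\mathbb P\Big(U_a>\max_{b\ne a}U_b\Big)=e^{-\varepsilon/\lambda}.$$

The events on the left are disjoint. The winner's margin is therefore at most $\varepsilon$ with probability at most $\varepsilon/\lambda$.

**Step 2: All margins of the ideal run.** The state of the ideal run before decision $(p,i)$ depends only on the exponentials of earlier decisions. Given that state, Step 1 shows that the margin is at most $2\eta_p$ with probability at most

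$$\frac{2\eta_p}{ir_p}=\frac{\rho}{4L^2i}.$$

There are at most $L$ phases, and $\sum_{i\le K+1}1/i\le L$. With probability at least $1-\rho/4$, every margin in every phase $p$ thus exceeds $2\eta_p$.

**Step 3: Both executions follow the ideal run.** Suppose that these margins hold and that an execution satisfies $\mathcal E_1$. While it agrees with the ideal run, its scores are within $\eta_p$ of the ideal scores, so it chooses the same next winner. Only Line 3 uses rewards. By induction, the execution agrees with the ideal run throughout.

By (4), two executions therefore differ with probability at most $\rho/4+2\rho/(4T)\le\rho$. ∎

**Lemma B.2 (Regret of $\mathtt{RampUCB}$).** *On every instance, $\mathrm{Reg}(T;\nu)\le CL^8\Phi(\Delta)$.*

*Proof.* Fix an optimal arm $a^\star$. Steps 1 to 3 take place on $\mathcal E_1\cap\mathcal E_2$. We use the relations

$$2\eta_p<Lr_p,\qquad 2^p=\frac{2048L^7}{\rho^2\sigma_p^2}.$$

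**Step 1: The arm $a^\star$ stays active, and winners have small gaps.** Suppose $a^\star\in A\setminus P$ at decision $(p,i)$. Every $b\in P$ then satisfies

$$U_b\le\mu^\star+2\eta_p+Lir_p<\mu^\star+2Lir_p\le U_{a^\star}.$$

So Line 4 cannot end the phase until $a^\star\in P$. By induction on $p$, the arm $a^\star$ is always active. At every decision we thus have $\mu^\star\le U_{a^\star}\le U_{b_i}\le\mu_{b_i}+2\eta_p+3Lir_p$, which gives

$$\Delta_{b_i}\le4Lir_p=\frac{i\sigma_p}2.\tag{5}$$

**Step 2: The regret of a phase.** We first count the pulls made in Lines 4 and 5 of phase $p$, allowing the horizon to cut the phase short. They cost nothing if $a^\star$ is the only winner. Otherwise, let $m$ be the number of distinct winners, and put $k=\max\{1,m-1\}$.

Suppose $m\ge2$. For each $j\in[k]$, the first $j+1$ winners are distinct, and by (5) their gaps are at most $(j+1)\sigma_p/2\le j\sigma_p$. Hence $\Delta_{(j)}\le j\sigma_p$. If instead $m=1$, the distinct arms $a^\star$ and $b_1$ show that $\Delta_{(1)}\le\sigma_p$. In both cases $\sigma_p\ge s_k(\Delta)$, so

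$$V(k,\sigma_p)\le\Phi(\Delta).\tag{6}$$

The phase makes at most $(k+1)2^p+1\le3k2^p$ pulls, each with gap at most $\min\{1,k\sigma_p\}$. Its regret $R_p$ therefore satisfies

$$R_p\le CL^7Q(k,\sigma_p).$$

If $k=1$, every pull has gap at most $\sigma_p$, so $R_p\le T\sigma_p$. If $k\ge2$, the test in Line 6 failed at $i=k$, so

$$Q(k,\sigma_p)\le4Q(k-1,\sigma_p)<4T\sigma_p.$$

Finally, $R_p\le T$ always. Combining these bounds with (6) and adjusting $C$ gives $R_p\le CL^7\,V(k,\sigma_p)\le CL^7\Phi(\Delta)$.

**Step 3: The regret of committing.** Suppose the test in Line 6 succeeds at $i=k+1$. Then $Q(k,\sigma_p)\ge T\sigma_p$, and (6) holds for this $k$. By (5), $\Delta_{b_1}\le\sigma_p$. The remaining rounds cost at most

$$\min\{T,T\sigma_p\}=V(k,\sigma_p)\le\Phi(\Delta).$$

**Step 4: Expected regret.** Since $s_{K-1}(\Delta)\le1$,

$$\Phi(\Delta)\ge V(K-1,1)\ge\min\{T,K-1\}\ge1.$$

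Line 1 therefore costs at most $\Phi(\Delta)$. By (4), the complement of $\mathcal E_1\cap\mathcal E_2$ contributes at most $1\le\Phi(\Delta)$ to the expected regret. Summing Step 2 over at most $L$ phases and adding Step 3 proves the lemma. ∎

Lemmas B.1 and B.2 complete the proof of Theorem 2.

### B.2 Proof of Theorem 3

**Step 1: Upper bound.** For $\nu\in\mathcal I(g)$ we have $s_k(\Delta)\ge s_k(g)$ for every $k$, so $\Phi(\Delta)\le\Phi(g)$. The upper bound follows from Theorem 2.

**Step 2: Lower bound.** Fix $k$ and a positive $s\ge s_k(g)$, and let $s'=\min\{s,1/4\}$. Since $g_{K-1}\le1/4$, we have $s'\ge s_k(g)$. Hence $g_j\le\min\{js',1/4\}$ for $j\le k$, and so $\mathcal B(k,s')\subseteq\mathcal I(g)$.

The function $Q(k,\cdot)$ is decreasing, so $V(k,s)\le4\min\{Ts',Q(k,s')\}$. By Proposition 3.1 and Theorem 1, every $\rho$-replicable index policy has regret at least $cV(k,s)/\log(2K)$ on some instance of $\mathcal I(g)$. Taking the supremum over $k$ and $s$ proves the lower bound.

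**Step 3: The worst case.** For $g=0$, the maximum in $\Phi$ is attained at $k=K-1$, and

$$\Phi(0)=\sup_{s>0}\ \min\Big\{T,\ Ts,\ \frac k{\rho^2s^2},\ \frac{k^2}{\rho^2s}\Big\}.$$

The increasing function $Ts$ meets the two decreasing functions at $s=(k/(\rho^2T))^{1/3}$ and $s=k/(\rho\sqrt T)$, respectively. Hence

$$\Phi(0)=\min\Big\{T,\ k^{1/3}(T/\rho)^{2/3},\ k\sqrt T/\rho\Big\}.$$

Since $K/2\le k\le K$, this is the stated rate. ∎

## Appendix C: Comparison Policy Proof

To prove Theorem 4, it suffices to bound the sensitivity of each class. Fix $\xi,\gamma,X^0,X^1$, and let $f(\omega)=\mathbf 1\{\mathcal A(\xi,X^\omega)=\gamma\}$.

**Step 1: Local policies.** Once $\xi$ and $\gamma$ are fixed, so is the set of arms read by each score. By (1), $f$ is a conjunction of comparisons between two scores. Each comparison involves at most $2w$ bits of $\omega$. Lemma A.1 gives $\mathrm{AS}(f)\le4w$.

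**Step 2: Comparison policies.** We use the theorem of Boppana (1997): a Boolean function computed from literals by an unbounded fan-in AND/OR circuit of depth $d\ge2$ and size $S\ge2$ has average sensitivity at most $(C\log S)^{d-1}$.

On $X^\omega$, each comparison is a function of at most two bits, so it is an OR of at most four conjunctions of literals. Substitute these expressions into the $T$ circuits in (1). This yields a circuit for $f$ with depth at most $h+3$ and size $O(MT)$. Therefore

$$\mathrm{AS}(f)\le\big(C\log(2MT)\big)^{h+2},$$

which completes the proof of Theorem 4. ∎
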